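# Nonnegative Sparse PCA under Sign Changes: Halving Every Sparse Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonnegative sparse principal component of a covariance matrix depends on a convention: which direction of each feature is called positive. We ask how much variance this convention can cost. Let $\Lambda_k$ be the largest variance of a $k$-sparse unit vector with unrestricted signs, and let $\lambda_1$ be the leading eigenvalue. For every positive semidefinite (PSD) matrix with diagonal at most one, a single choice of signs brings the nonnegative $k$-sparse optimum to $\Lambda_{2k}/2$ for all $k$ at once, with error $O(\sqrt{\Lambda_{2k}}\log^6(2+\lambda_1))$.

The same signs split the features into two groups whose $k$-sparse eigenvalues obey the same estimate. This is a Kadison–Singer theorem for sparse eigenvalues. The dimension does not enter, and $\lambda_1$ enters only through its logarithm.

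Unlike in the classical theorem, a power of this logarithm is necessary. We construct correlation matrices with $\Lambda_{2k}=\Omega(\sqrt{\log n})$ in which every half of the features retains almost all of $\Lambda_{2k}$ on only $k$ coordinates.

## 1. Introduction

Let $\mathbf A$ be an $n\times n$ PSD matrix, scaled so that $A_{ii}\le1$ for all $i$. The variances explained by its sparse and its nonnegative sparse principal components are

$$\Lambda_k(\mathbf A)=\max_{\|\mathbf x\|_2=1,\ \|\mathbf x\|_0\le k}\mathbf x^T\mathbf A\mathbf x,\qquad \mathsf{OPT}_k(\mathbf A)=\max_{\|\mathbf x\|_2=1,\ \|\mathbf x\|_0\le k,\ \mathbf x\ge\mathbf 0}\mathbf x^T\mathbf A\mathbf x .$$

For $k\ge n$, the sparse eigenvalue $\Lambda_k$ equals $\lambda_1$. Asteris, Papailiopoulos and Dimakis (2014) gave an approximation algorithm for $\mathsf{OPT}_k$. Their guarantee rests on the inequality $\mathsf{OPT}_k\ge\frac{k}{2n}\lambda_1$, in which the factor $1/2$ pays for nonnegativity.

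**Sign conventions.** Recording a loss in place of a gain negates a feature. For $\boldsymbol\sigma\in\{\pm1\}^n$, let $\mathbf A^{\sigma}$ have entries $\sigma_i\sigma_jA_{ij}$. This operation preserves every $\Lambda_k$, but it changes $\mathsf{OPT}_k$. The best convention makes nonnegativity free: $\max_\sigma\mathsf{OPT}_k(\mathbf A^\sigma)=\Lambda_k(\mathbf A)$.

Does *every* data set also have a convention under which the factor $1/2$ is paid? Such a convention should split every strong pattern on $2k$ features into two halves of opposite sign. A nonnegative component could use only one half, and would explain variance $\Lambda_{2k}/2$ with $k$ features.

Random signs do not achieve this. If $\mathbf A$ consists of far more than $2^k$ all-ones diagonal blocks of size $k$, some block will almost surely receive equal signs. Then $\mathsf{OPT}_k(\mathbf A^\sigma)=\Lambda_{2k}=k$.

**Our Contribution:** We show that every $\mathbf A$ has a signing such that, simultaneously for all $k$,

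$$\mathsf{OPT}_k(\mathbf A^\sigma)=\tfrac12\Lambda_{2k}\pm O\big(\sqrt{\Lambda_{2k}}\,\log^6(2+\lambda_1)\big).\tag{1}$$

We also show that the exponent $6$ cannot be lowered below $1/4$. These results have three consequences.

**A polylogarithmic threshold.** The answer to our question is yes once $\Lambda_{2k}\gg\log^{12}(2+\lambda_1)$. It can be no for arbitrarily large $\Lambda_{2k}$, even with $\Lambda_{2k}=\Omega(\sqrt{\log\lambda_1})$.

**Partitions for ordinary sparse PCA.** Estimate (1) also holds for the $k$-sparse eigenvalue of each sign class. One partition of the features therefore halves both axes of the variance–sparsity curve.

**The range of the nonnegative optimum.** Since $\mathsf{OPT}_n(\mathbf A^\sigma)\ge\lambda_1/2$ for every $\boldsymbol\sigma$, estimate (1) determines the value under the worst convention at $k=n$. It is $(1/2+o(1))\lambda_1$ as $\lambda_1\to\infty$, uniformly over all matrices.

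### 1.1. Related Work

Nonnegative sparse PCA was studied by Zass & Shashua (2007), Sigg & Buhmann (2008) and Asteris et al. (2014). These works keep the sign convention fixed. We use the last paper's description of the optimum as a search over the range of $\mathbf A$.

The closest earlier theorem is the solution of the Kadison–Singer problem by Marcus, Spielman & Srivastava (2015), in the formulation of Weaver (2004). It partitions the features into two sets whose principal submatrices have norm at most $\lambda_1/2+O(\sqrt{\lambda_1})$. Bounds for random partitions carry an extra factor $\sqrt{\log n}$ in the error (Rudelson, 1999). Ezeunala & Jiang (2026) and Kathuria (2026) made the theorem algorithmic. Akbas & Sra (2026) derived it from the signing method with which Guo, Fang & Lu (2026) proved the Komlós conjecture. Beyond quadratic forms, Reis & Rothvoss (2026) obtained linear-size $\ell_1$ sparsifiers, and the preprint arXiv:2612.13782 gives a partition theorem for $p$-th moments.

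**Differences from Kadison–Singer work.** These results control a sum over all features, with an error measured against the full sum. An error of order $\sqrt{\lambda_1}$ says nothing about a sparse eigenvalue below $\sqrt{\lambda_1}$. We control the part of the sum above every threshold, with an error measured against that part alone. To our knowledge, neither such a bound nor the obstruction in Theorem 2 was known. For the full spectral norm, the theorem of Marcus et al. is sharper than ours by the logarithmic factor.

**Borrowed tools.** We round with the lemma of Guo et al., in the form given by Karingula & Lovett (2026). Its use for Kadison–Singer problems is due to Akbas & Sra. Confined random walks were linked to nearly translation-invariant densities by Smirnov & Vershynin (2026). Reis & Rothvoss also group sorted dual weights into dyadic blocks. Our separation step is the one behind Pietsch factorization. Appendix A combines chaining along penalized minimizers (van Handel, 2018) with hashing in the style of CountSketch (Charikar et al., 2002). The graph in Section 5 is a subgraph of the classical bilinear forms graph, a relative of the short code of Barak et al. (2015).

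## 2. Construction Overview

Write $\mathbf A=\mathbf V\mathbf V^T$, where $\mathbf V$ has rows $\mathbf v_i\in\mathbb R^d$ of length at most one. Fix $L=2^p\ge\lambda_1$, where the integer $p=O(\log(2+\lambda_1))$ exceeds a large absolute constant. The letter $C$ denotes absolute constants that may change between occurrences. For $\tau\ge0$, define

$$\psi_\tau(t)=\big((t_+)^2-\tau\big)_+,\qquad \phi_\tau(t)=t^2\,\mathbb 1[t>\sqrt\tau].$$

Thus $0\le\psi_\tau\le\phi_\tau$. The signs are obtained in four steps.

**Step 1.** *Replace sparsity by a threshold.* We reduce (1) to balancing the sums $\sum_i\psi_\tau(\mathbf v_i^T\mathbf c)$.

**Step 2.** *Balance on average.* Random coefficients balance all these sums, provided that each feature may pay a penalty whose average is small.

**Step 3.** *Pass from the average to every feature.* A random walk and a minimax argument produce a distribution of good coefficient vectors that changes little under each unit shift.

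**Step 4.** *Round the distribution to signs.*

### 2.1. Guarantees

Let $\mathbf A_S$ be the principal submatrix indexed by $S$, with $\Lambda_k(\mathbf A_\emptyset)=0$.

**Theorem 1.** *For every PSD matrix $\mathbf A$ with diagonal at most one, there is a signing $\boldsymbol\sigma$, with sign classes $S_+$ and $S_-$, such that for every $k\ge1$ each of*

$$\mathsf{OPT}_k(\mathbf A^\sigma),\qquad\Lambda_k(\mathbf A_{S_+}),\qquad\Lambda_k(\mathbf A_{S_-})$$

*differs from $\frac12\Lambda_{2k}(\mathbf A)$ by at most $C\sqrt{\Lambda_{2k}(\mathbf A)}\,\log^6(2+\lambda_1)$.*

**Theorem 2.** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For every sufficiently large power of two $k$, there is an entrywise nonnegative correlation matrix $\mathbf A$ of order $n\le2^{4k^2}$ such that $\Lambda_{2k}(\mathbf A)\ge c_\epsilon k$ and*

$$\Lambda_k(\mathbf A_S)\ge(1-\epsilon)\Lambda_{2k}(\mathbf A)\quad\text{whenever }|S|\ge n/2 .$$

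*In particular, $\mathsf{OPT}_k(\mathbf A^\sigma)\ge(1-\epsilon)\Lambda_{2k}(\mathbf A)$ for every $\boldsymbol\sigma$.*

Since $\lambda_1\le n$, taking $\epsilon=1/4$ forces an error $\Omega(\sqrt{\Lambda_{2k}}\log^{1/4}\lambda_1)$ in (1). Appendix B shows that the square root is needed even at $k=n$.

Theorem 1 follows from a discrepancy bound.

**Theorem 3.** *If $\|\mathbf v_i\|_2\le1$ for all $i$ and $\mathbf V^T\mathbf V\preceq L\mathbf I$, there are signs such that, for all $\mathbf c\in\mathbb R^d$ and $\tau\ge0$,*

$$\Big|\sum_i\sigma_i\psi_\tau(\mathbf v_i^T\mathbf c)\Big|\le Cp^5\,\|\mathbf c\|_2\Big(\sum_i\phi_\tau(\mathbf v_i^T\mathbf c)\Big)^{1/2}.$$

## 3. From Sparse Components to Thresholds

### 3.1. Rank 1: Alternating signs

Suppose that $\mathbf A=\mathbf v\mathbf v^T$ with $1\ge|v_1|\ge|v_2|\ge\cdots$. Choose $\boldsymbol\sigma$ so that the numbers $\sigma_iv_i$ alternate in sign. An optimal nonnegative component uses entries of one sign, so $\mathsf{OPT}_k(\mathbf A^\sigma)=v_1^2+v_3^2+\dots+v_{2k-1}^2$. This lies between $\Lambda_{2k}/2$ and $(\Lambda_{2k}+1)/2$.

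In higher rank, each vector in the range of $\mathbf A$ orders the features in its own way. One signing must serve all these orders.

### 3.2. Arbitrary rank

For $\mathbf a\ge\mathbf 0$, padded with zeros if necessary, the sum of the $k$ largest entries is

$$\mathrm{top}_k(\mathbf a)=\min_{\tau\ge0}\Big[k\tau+\sum_i(a_i-\tau)_+\Big].$$

The minimum is attained at the $(k+1)$-st largest entry. Put $\mathbf t=\mathbf V\mathbf c$. As in Section 3 of Asteris et al. (2014),

$$\Lambda_{2k}(\mathbf A)=\max_{\|\mathbf c\|_2=1}\mathrm{top}_{2k}\big(t_i^2\big),\qquad\mathsf{OPT}_k(\mathbf A^\sigma)=\max_{\|\mathbf c\|_2=1}\mathrm{top}_k\big((\sigma_it_i)_+^2\big).\tag{2}$$

**Proof of Theorem 1.** Take the signs of Theorem 3, and let $\kappa=Cp^5\ge1$ be the factor in its bound. Fix a unit vector $\mathbf c$ and define

$$F(\tau)=2k\tau+\sum_i(t_i^2-\tau)_+,\qquad G(\tau)=k\tau+\sum_i\psi_\tau(\sigma_it_i).$$

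Let $f=\min F$ and $W(\tau)=\max\{f,\ \sum_it_i^2\,\mathbb 1[t_i^2>\tau]\}$. We have $G-F/2=\frac12\sum_i\sigma_i(\psi_\tau(t_i)-\psi_\tau(-t_i))$. Theorem 3, applied to $\pm\mathbf c$, gives

$$|G(\tau)-F(\tau)/2|\le\kappa\sqrt{W(\tau)}.\tag{3}$$

When $\tau$ is the $(2k+1)$-st largest $t_i^2$, we have $F(\tau)=W(\tau)=f$. Hence $\min G\le f/2+\kappa\sqrt f$.

We claim that $\min G\ge f/2-(p+2)\kappa\sqrt f$. This is trivial if $f<1$, so assume $f\ge1$ and set $h=\kappa\sqrt f/k$. Every $t_i^2$ outside the largest $2k$ is at most $f/(2k)$. At least $2k(W(\tau+h)-f)/f$ of these entries therefore exceed $\tau+h$, and each adds at least $h$ to $F(\tau)$. Thus

$$F(\tau)\ge f+\frac{2\kappa}{\sqrt f}\big(W(\tau+h)-f\big).\tag{4}$$

Fix $\tau$. Since $1\le W\le2^p$, some $\tau'\in\{\tau,\tau+h,\dots,\tau+ph\}$ satisfies $W(\tau')\le2w$, where $w=W(\tau'+h)$. By (3) and (4),

$$G(\tau')\ge\frac f2+\frac{\kappa(w-f)}{\sqrt f}-\kappa\sqrt{2w}\ge\frac f2-\frac32\kappa\sqrt f .$$

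The claim follows because $G(\tau)\ge G(\tau')-kph$.

Maximizing over $\mathbf c$ in (2) proves the estimate for $\mathsf{OPT}_k$. For the sign classes, use $G(\tau)=k\tau+\sum_{i\in S_\pm}(t_i^2-\tau)_+$, which also satisfies (3). ∎

## 4. Constructing the Signs

For a finitely supported distribution $P$, let $\Delta(P,\mathbf u)$ be the total variation distance between $P$ and its translate by $\mathbf u$. This quantity is convex in $P$.

**Lemma 4.1** (Karingula & Lovett, 2026, Lemma 1.4). *Let $P$ be a finitely supported distribution on a Euclidean space, with mean $\boldsymbol\mu$. If $\Delta(P,6\mathbf u_i)\le1/3$ for $i=1,\dots,n$, then $\boldsymbol\mu+\sum_i\sigma_i\mathbf u_i\in\mathrm{conv}(\mathrm{supp}\,P)$ for some signs $\sigma_i$.*

We apply the lemma to pairs consisting of coefficients $\boldsymbol\xi$ and penalties $\mathbf w$.

**Def. 1.** *Let $\mathcal K(\mathbf V,\kappa)$ be the set of pairs $(\boldsymbol\xi,\mathbf w)$ such that, for all $\mathbf c$, all $\tau\ge0$ and all $\epsilon\in\{1,2^{-1},\dots,2^{-p}\}$,*

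$$\Big|\sum_i\xi_i\psi_\tau(\mathbf v_i^T\mathbf c)\Big|\le\epsilon\sum_iw_i\phi_\tau(\mathbf v_i^T\mathbf c)+\frac\kappa\epsilon\|\mathbf c\|_2^2 .$$

This set is convex. It is preserved by negating $\boldsymbol\xi$ and by increasing $\mathbf w$.

### 4.1. One block of features

In this subsection and in Appendix A, the matrix $\mathbf V$ has $m$ rows, and we assume only that

$$\mathbf V^T\mathbf V\preceq L\mathbf I,\qquad\|\mathbf V\|_F^2\le3m.\tag{5}$$

Let $\mathbf X\in[-1,1]^{m\times4L}$. A *mixture* is a finite list of triples $(\mathbf c_\beta,\tau_\beta,a_\beta)$, where $a_\beta$ indexes a column of $\mathbf X$. Its *value*, its *load* at $i$ and its *cost* are, respectively,

$$\sum_{\beta,i}X_{ia_\beta}\psi_{\tau_\beta}(\mathbf v_i^T\mathbf c_\beta),\qquad\sum_\beta\phi_{\tau_\beta}(\mathbf v_i^T\mathbf c_\beta),\qquad\sum_\beta\|\mathbf c_\beta\|_2^2 .$$

Let $Z_\epsilon(\mathbf X)$ be the supremum of the value over mixtures with all loads at most $1$ and cost at most $\epsilon^2m$.

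**Proposition 4.2.** *Assume (5) and $1/L\le\epsilon\le1$. If $\mathbf X$ has independent rows of mean zero, then $\mathbb EZ_\epsilon\le Cp^3\epsilon m$.*

The proof is in Appendix A.

**Lemma 4.3.** *Assume (5). For $\kappa=Cp^4$, there are a vector $\mathbf w\ge\mathbf 0$ and a symmetric, finitely supported distribution $P$ on $\mathbb Z^m$ such that*

$$\|\mathbf w\|_1\le\kappa m,\qquad\sum_i\Delta(P,\mathbf e_i)\le\frac m{100},\qquad\mathrm{supp}\,P\times\{\mathbf w\}\subseteq\mathcal K(\mathbf V,\kappa).$$

*Proof.* Let $H$ be a large absolute integer. Give each $i$ exactly $H$ marks, each with an independent uniform time in $[0,1)$ and an independent uniform sign. Let $\xi_i(s)$ be the sum of its signs before time $s$. Let $N_i(a)$ count its marks in $[a/L,(a+1)/L)$. Take the columns of $H\mathbf X$ to be

$$\pm\boldsymbol\xi(a/L)\quad\text{and}\quad\pm\big(\mathbf N(a)-(H/L)\mathbf 1\big),\qquad 0\le a<L.$$

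By Proposition 4.2, the event $\sum_\epsilon Z_\epsilon/\epsilon\le Cp^4m$ has probability at least $1/2$. Here $\epsilon$ ranges over the values in Def. 1.

*Penalties.* Fix $\mathbf X$ and $\epsilon$. For a mixture, let $\mathbf b\in\mathbb R^{m+1}$ list its loads, followed by its cost divided by $\epsilon^2m$. The pairs $(\text{value},\mathbf b)$ form a convex cone, because mixtures can be concatenated and rescaled by $(\mathbf c,\tau)\mapsto(u\mathbf c,u^2\tau)$ for $u>0$. Hence $\text{value}\le Z_\epsilon\max_jb_j$.

The vectors $Z_\epsilon\mathbf b-\text{value}\cdot\mathbf 1$ thus form a convex set disjoint from the open negative orthant. Separation gives a probability vector $\mathbf y^\epsilon$ with $\text{value}\le Z_\epsilon\langle\mathbf y^\epsilon,\mathbf b\rangle$ for every mixture. In particular, for every single triple,

$$\sum_iX_{ia}\psi_\tau(t_i)\le Z_\epsilon\sum_{i\le m}y_i^\epsilon\phi_\tau(t_i)+\frac{Z_\epsilon}{\epsilon^2m}\|\mathbf c\|_2^2 .$$

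Within the $a$-th time interval, $|\xi_i(s)-\xi_i(a/L)|\le N_i(a)$. Therefore, for all $s\in[0,1]$,

$$\Big|\sum_i\xi_i(s)\psi_\tau(t_i)\Big|\le2H\max_a\sum_iX_{ia}\psi_\tau(t_i)+H\epsilon\sum_i\phi_\tau(t_i).$$

Set $w_i=H+2H\sum_\epsilon(Z_\epsilon/\epsilon)y_i^\epsilon$ and $\kappa=CHp^4$. On the event above, $\|\mathbf w\|_1\le\kappa m/2$, and $(\boldsymbol\xi(s),\mathbf w)\in\mathcal K(\mathbf V,\kappa)$ for all $s$.

Round each $w_i$ up to a multiple of $\kappa/2$. Now $\|\mathbf w\|_1\le\kappa m$, and there are at most $\binom{3m}m\le8^m$ possible vectors. So one *fixed* $\mathbf w$ works for the whole path with probability at least $16^{-m}$.

*The distribution.* Let $\Omega$ consist of the points $\boldsymbol\xi\in\{-H,\dots,H\}^m$ with $(\boldsymbol\xi,\mathbf w)\in\mathcal K(\mathbf V,\kappa)$. Let $\mathbf Q$ be the submatrix indexed by $\Omega$ of the transition matrix of simple random walk on $\mathbb Z^m$.

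The jumps of our path are $Hm$ steps of this walk, conditioned on moving each coordinate $H$ times. That is the most likely of at most $\binom{Hm+m}m\le(e(H+1))^m$ vectors of counts. Consequently,

$$(16e(H+1))^{-m}\le\Pr[\text{the walk stays in }\Omega\text{ for }Hm\text{ steps}]\le\|\mathbf Q\|^{Hm}(2H+1)^{m/2}.$$

Thus $1-\|\mathbf Q\|\le C\log H/H$.

Let $\varphi\ge0$ be a unit Perron eigenvector of $\mathbf Q$, extended by zero outside $\Omega$, and set $P=\varphi^2$. The overlaps $o_i=\langle\varphi,\varphi(\cdot+\mathbf e_i)\rangle$ have average $\|\mathbf Q\|$. By Cauchy–Schwarz, $\Delta(P,\mathbf e_i)\le\sqrt{2(1-o_i)}$. The average of these distances is at most $\sqrt{2(1-\|\mathbf Q\|)}$, which is below $1/100$ for large $H$. Finally, average $P$ with its reflection. □

### 4.2. Combining the blocks

**Proof of Theorem 3.** Append zero rows so that $n+1$ is a power of two. Given an ordering of the features, cut it into consecutive blocks $I_0,I_1,\dots$ of sizes $m_j=2^j$.

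Let $E_j$ be the span of the vectors in the blocks up to $I_j$, with $E_j=\{\mathbf 0\}$ for $j<0$. Let $\boldsymbol\Pi_j$ be the orthogonal projection onto $F_j=E_j\cap E_{j-p}^\perp$. Define

$$\mathbf M_j=\sum_{i\in I_j}\mathbf v_i\mathbf v_i^T,\qquad\mathbf R_j=\mathbf M_j/L+\boldsymbol\Pi_j .$$

Each layer $E_j\cap E_{j-1}^\perp$ occurs in at most $p$ of the projections. Hence $\sum_j\mathbf R_j\preceq(p+1)\mathbf I$.

We check that the vectors $\tilde{\mathbf v}_i=(\mathbf R_j^\dagger)^{1/2}\mathbf v_i$, $i\in I_j$, satisfy (5), where $\dagger$ denotes the pseudoinverse. The first condition holds because $\mathbf M_j\preceq L\mathbf R_j$.

For the second, compute $\mathrm{tr}(\mathbf M_j\mathbf R_j^\dagger)$ by summing $\mathbf y^T\mathbf M_j\mathbf y$ over an $\mathbf R_j$-orthonormal basis of $E_j$ modulo the kernel of $\mathbf R_j$. Begin with a basis of $F_j$. On this subspace the form $\mathbf R_j$ dominates the identity, so these vectors contribute at most $\mathrm{tr}\,\mathbf M_j\le m_j$. At most $\dim E_{j-p}\le2m_j/L$ basis vectors remain, and each contributes at most $L$. The trace is at most $3m_j$.

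Apply Lemma 4.3 to each transformed block. Let $P$ be the product of the resulting distributions, and concatenate the penalties into $\mathbf w$. Since $\mathbf v_i^T\mathbf c=\tilde{\mathbf v}_i^T\mathbf R_j^{1/2}\mathbf c$, summing over the blocks gives

$$\mathrm{supp}\,P\times\{\mathbf w\}\subseteq\mathcal K:=\mathcal K(\mathbf V,(p+1)\kappa).$$

The set $\mathcal K$ does not depend on the ordering.

Define the loss of feature $i$ as $\ell_i=\Delta(P,\mathbf e_i)+w_i/(100\kappa)$. Block $I_j$ has total loss at most $m_j/50$. The first $r$ features therefore have total loss at most $r/25$, for every $r$. Given a probability vector $\mathbf y$ on the features, order them by decreasing $y_i$. Summation by parts gives $\sum_iy_i\ell_i\le1/25$.

By the minimax theorem, some distribution over orderings gives *every* feature expected loss at most $1/25$. Draw an ordering from it, and then draw $\boldsymbol\xi$ from the corresponding $P$. The law of $(\boldsymbol\xi,\mathbf w)$ has finite support in $\mathcal K$. Its shift distance along each $(\mathbf e_i,\mathbf 0)$ is at most $1/25$. Its mean is $(\mathbf 0,\bar{\mathbf w})$, with every $\bar w_i\le4\kappa$.

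Lemma 4.1 gives signs with $(\boldsymbol\sigma/6,\bar{\mathbf w})\in\mathcal K$. Writing $W=\sum_i\phi_\tau(t_i)\le L\|\mathbf c\|_2^2$, we obtain

$$\Big|\sum_i\sigma_i\psi_\tau(t_i)\Big|\le Cp^5\big(\epsilon W+\|\mathbf c\|_2^2/\epsilon\big).$$

If $W>\|\mathbf c\|_2^2$, choose $\epsilon$ within a factor two of $\|\mathbf c\|_2/\sqrt W$. Otherwise, the left side is at most $W\le\|\mathbf c\|_2\sqrt W$. ∎

## 5. Matrices that No Signing Halves

We build a correlation matrix in which each feature belongs to exponentially many almost disjoint clusters of size $k$. We then average a constant number of randomly permuted copies.

**Proof of Theorem 2.** It suffices to prove the bound with $1-2\epsilon$ in place of $1-\epsilon$, for $0<\epsilon<1/2$. Set $l=\lceil8/\epsilon^2\rceil$. Fix $\rho=2^{-h}\le\epsilon/(8l)$ with $h$ an integer, and define $\gamma$ by $\sqrt{5\gamma}=\epsilon/(4l)$. Let $k$ be a large power of two.

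**One copy.** Let $\mathbb F$ be the field with $2^{2k}$ elements. Identify the binary $2k\times2k$ matrices with $\mathbb F\otimes_{\mathbb F_2}\mathbb F$. Fix an additive subgroup $W\subset\mathbb F$ of size $k$. The feature set $\mathcal X$ is the preimage of $W$ under the linear map $u\otimes v\mapsto uv$. It has $n=k\,2^{4k^2-2k}$ elements. Put

$$B_{xy}=\rho^{\,\mathrm{rank}(x-y)}.$$

This is the probability that $xZ=yZ$ for a uniform binary $2k\times h$ matrix $Z$. Hence $\mathbf B$ is PSD with unit diagonal.

Call $x$ and $y$ *adjacent* if $x-y$ has rank one. For $u\ne0$, call the cosets of $u\otimes u^{-1}W$ in $\mathcal X$ *left lines*, and those of $u^{-1}W\otimes u$ *right lines*. We use three facts.

- A line consists of $k$ pairwise adjacent points. Each adjacent pair lies on one line of each kind.
- Distinct lines share at most two points. Distinct left lines share at most one.
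- Common neighbors of an adjacent pair lie on one of its two lines. Any other pair of distinct points has at most $6$ common neighbors.

For the last fact, note that $u\otimes v+u'\otimes v'$ has rank two unless $u=u'$ or $v=v'$. A rank-two matrix has $|GL_2(\mathbb F_2)|=6$ ordered decompositions of this form.

**Few sets avoid the lines.** Call $S\subseteq\mathcal X$ *thin* if it has fewer than $(1-\epsilon)k$ points on every left line. Let $S$ be a uniformly random subset, and let $D(S)$ be its Hamming distance from the family of thin sets.

Let $d_x$ count the left lines through $x$ whose other points all belong to $S$. This variable is binomial with mean $\bar d=(2^{2k}-1)2^{1-k}$, and it is independent of the event $x\in S$.

Suppose that deleting $Q\subseteq S$ makes $S$ thin. Then $Q$ contains at least an $\epsilon$ fraction of every left line inside $S$, so $\sum_{x\in Q}d_x\ge\epsilon\sum_{x\in S}d_x$. It follows that

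$$\bar d\,D(S)\ge\epsilon\sum_{x\in S}d_x-\sum_x|d_x-\bar d|,\qquad\mathbb ED\ge n\big(\epsilon/2-\bar d^{-1/2}\big)\ge\epsilon n/4 .$$

The function $D$ is $1$-Lipschitz. By the bounded differences inequality (McDiarmid, 1989), $S$ is thin with probability at most $e^{-2(\mathbb ED)^2/n}\le e^{-\epsilon^2n/8}$. Conditioning on $|S|=n/2$ increases this by a factor of at most $n+1$.

**Averaging the copies.** Let $\mathbf A$ be the average of $l$ copies of $\mathbf B$, relabeled by independent uniform permutations. The probability that some set of size $n/2$ is thin in all copies is at most $2^n(n+1)^le^{-n}=o(1)$.

Each copy has at most $n2^{2k+1}k^2$ collinear triples. The expected number of triples that are collinear in two copies is therefore at most $l^2(n2^{2k+1}k^2)^2/\binom n3=o(1)$.

Fix permutations for which neither event occurs. Every $S$ with $|S|\ge n/2$ contains at least $(1-\epsilon)k$ points of a line in some copy. The normalized indicator of these points shows that

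$$\Lambda_k(\mathbf A_S)\ge(1-\epsilon)\rho k/l.\tag{6}$$

**The sparse eigenvalue.** Fix a set $T$ of $2k$ features. Call a line *rich* if it has more than $\gamma k$ points in $T$. Any two lines, from any copies, share at most two points. Hence fewer than $N=\lceil3/\gamma\rceil$ lines are rich, since $N$ of them would cover at least $3k-N^2>2k$ points of $T$. The Gram matrix of their indicators on $T$ has row sums at most $k+2N$. Thus

$$\Big\|\sum_{\ell\text{ rich}}\mathbf 1_{\ell\cap T}\mathbf 1_{\ell\cap T}^T\Big\|\le k+2N .$$

In one copy, let $\mathbf G$ be the adjacency matrix of the adjacent pairs in $T$ that lie on no rich line. By the third fact, two distinct points have at most $\max\{6,2\gamma k\}$ common neighbors in this graph. The row sums of $\mathbf G^2$ are at most $5\gamma k^2$, so $\|\mathbf G\|\le\sqrt{5\gamma}\,k$.

Distinct nonadjacent points have correlation at most $\rho^2$ in a copy. The spectral norm is entrywise monotone on nonnegative matrices, so

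$$\|\mathbf A_T\|\le1+2\rho^2k+\rho\sqrt{5\gamma}\,k+\rho(k+2N)/l\le(1+\epsilon)\rho k/l .$$

Together with (6), this proves the assertions about $\Lambda_k$ and $\Lambda_{2k}$. For any signing, apply (6) to the larger sign class. The submatrix on that class is unchanged, and the vector used in (6) is nonnegative. ∎

## 6. Conclusions

Every covariance matrix with bounded diagonal has a sign convention under which the nonnegative $k$-sparse optimum is close to half the unrestricted $2k$-sparse optimum. The relative error is small as soon as the sparse eigenvalue exceeds a power of $\log\lambda_1$, and a condition of this form is necessary. We have not determined the best exponent in (1), which lies between $1/4$ and $6$. Our proof establishes existence and does not give an efficient algorithm for finding the signs.

## References

Akbas, E. and Sra, S. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

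Asteris, M., Papailiopoulos, D. S., and Dimakis, A. G. Nonnegative sparse PCA with provable guarantees. In *ICML*, 2014.

Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., and Steurer, D. Making the long code shorter. *SIAM J. Comput.*, 44, 2015.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. In *ICALP*, 2002.

*Equal-weight sampling discretization of $L_p$ norms for $p>2$.* arXiv:2612.13782, 2026.

Ezeunala, E. and Jiang, H. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

Guo, S., Fang, E. X., and Lu, J. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

Karingula, S. R. and Lovett, S. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.

Kathuria, T. A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture. arXiv:2609.18913, 2026.

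Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Marcus, A. W., Spielman, D. A., and Srivastava, N. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Reis, V. and Rothvoss, T. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

Rudelson, M. Random vectors in the isotropic position. *J. Funct. Anal.*, 164, 1999.

Sigg, C. D. and Buhmann, J. M. Expectation-maximization for sparse and non-negative PCA. In *ICML*, 2008.

Smirnov, G. and Vershynin, R. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

van Handel, R. Chaining, interpolation, and convexity. *J. Eur. Math. Soc.*, 20, 2018.

Weaver, N. The Kadison–Singer problem in discrepancy theory. *Discrete Math.*, 278, 2004.

Zass, R. and Shashua, A. Nonnegative sparse PCA. In *NIPS 19*, 2007.

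## A. Proof of Proposition 4.2

We show that every admissible mixture is close to an average of members of one fixed class of small metric entropy. We use two standard inequalities (see Ledoux & Talagrand, 1991), in which $\mathcal N$ denotes a covering number.

- *Dual Sudakov.* For a seminorm $\|\cdot\|_*$ on a Euclidean space and a standard Gaussian vector $\mathbf g$, the Euclidean ball of radius $R$ satisfies $\log\mathcal N(\text{ball},\|\cdot\|_*,u)\le C(R\,\mathbb E\|\mathbf g\|_*/u)^2$.
- *Dudley.* Let $\mathbf 0\in T\subset\mathbb R^m$ lie in the Euclidean ball of radius $D$. For uniform signs $\boldsymbol\eta$ and $0<u_0<D$, we have $\mathbb E\sup_{\mathbf t\in T}\langle\boldsymbol\eta,\mathbf t\rangle\le Cu_0\sqrt m+C\int_{u_0}^D\sqrt{\log\mathcal N(T,\|\cdot\|_2,u)}\,du$.

Fix a mixture with loads at most $1$ and cost at most $\epsilon^2m$. In A.1–A.3, expectations refer to auxiliary sampling and hashing, and not to $\mathbf X$.

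### A.1. Reduction to one scale

Let $\omega$ be the piecewise linear tent supported on $[1,4]$ with peak $\omega(2)=1$. Then $\sum_{s\in\mathbb Z}\omega(t/2^s)=1$ for $t>0$. Set $\chi_\tau=\omega\psi_\tau$, so that

$$\psi_\tau(t)=\sum_s4^s\chi_{\tau/4^s}(t/2^s).$$

The function $\chi_\tau(t)$ takes values in $[0,16]$ and is $C$-Lipschitz in both $t$ and $\tau$.

An *atom* is a pair $\alpha=(\beta,s)$, with $\mathbf t_\alpha=2^{-s}\mathbf V\mathbf c_\beta$, $\tau_\alpha=4^{-s}\tau_\beta$ and $a_\alpha=a_\beta$. It is *active* at $i$ if $\chi_{\tau_\alpha}(t_{\alpha i})>0$. Keep only the finitely many atoms that are active somewhere. These have $\tau_\alpha<16$, and the load bound gives $4^s\le1$.

Sample each atom independently with probability $4^s$. From now on, sums over $\alpha$ run over the sampled atoms. Then

$$\text{value}=\mathbb E\sum_{\alpha,i}X_{ia_\alpha}\chi_{\tau_\alpha}(t_{\alpha i}).\tag{7}$$

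Let $n_i$ be the number of sampled atoms active at $i$. For each $\beta$, at most two scales are active at $i$, and each has $4^s\le\phi_{\tau_\beta}(\mathbf v_i^T\mathbf c_\beta)$. Thus $\mathbb En_i\le2$. Independence gives $\mathbb Ee^{n_i}\le C$, and hence

$$\mathbb E\big[n_i\mathbb 1[n_i>p]\big]\le Cp/L.\tag{8}$$

Summing a geometric series over $s$ also gives, for every $\theta>0$,

$$\mathbb E\,\#\{(\alpha,i):|t_{\alpha i}|>\theta\}\le2\theta^{-2}\sum_\beta\|\mathbf V\mathbf c_\beta\|_2^2\le2\theta^{-2}Lm.\tag{9}$$

### A.2. Approximation along the Lasso path

**Lemma A.1.** *Each atom has vectors $\mathbf x_\alpha(h)\in\mathbb R^m$, $h\in\mathbb Z$, which vanish for large $h$ and, with $\mathbf c_\alpha(h)=\mathbf V^T\mathbf x_\alpha(h)$, satisfy*

$$\|\mathbf t_\alpha-\mathbf V\mathbf c_\alpha(h)\|_\infty\le2^h,$$

$$\mathbb E\sum_\alpha\|\mathbf c_\alpha(h)-\mathbf c_\alpha(h')\|_2^2\le|h-h'|\epsilon^2m,\qquad\mathbb E\sum_\alpha\|\mathbf x_\alpha(h)\|_1\le2^{-h}\epsilon^2m .$$

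*Proof.* Fix $\mathbf c=\mathbf c_\beta$. For $b>0$, let $\mathbf x^b$ minimize $\frac12\|\mathbf c-\mathbf V^T\mathbf x\|_2^2+b\|\mathbf x\|_1$, and put $\mathbf c^b=\mathbf V^T\mathbf x^b$. The minimizer is zero for large $b$. Optimality gives

$$\|\mathbf V(\mathbf c-\mathbf c^b)\|_\infty\le b,\qquad\langle\mathbf x^b,\mathbf V(\mathbf c-\mathbf c^b)\rangle=b\|\mathbf x^b\|_1 .$$

In particular, $\|\mathbf c^b\|_2\le\|\mathbf c\|_2$. For $b<b'$, these relations yield $\langle\mathbf c^{b'},\mathbf c^b-\mathbf c^{b'}\rangle\ge(b'-b)\|\mathbf x^{b'}\|_1$. Equivalently,

$$\|\mathbf c^b-\mathbf c^{b'}\|_2^2+2(b'-b)\|\mathbf x^{b'}\|_1\le\|\mathbf c^b\|_2^2-\|\mathbf c^{b'}\|_2^2 .$$

Set $\mathbf x_\alpha(h)=2^{-s}\mathbf x^{2^{s+h}}$. For $h<h'$, take $b=2^{s+h}$ and $b'=2^{s+h'}$, and sum over $s$. The right side telescopes to at most $(h'-h)\|\mathbf c\|_2^2$. Summing over $\beta$ proves the second bound, and the case $h'=h+1$ proves the third. □

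Let $q_0=6p$, and let $[\cdot]$ round each coordinate toward zero. Define

$$\boldsymbol\zeta_\alpha^{q_0}=\mathbf c_\alpha(-2q_0),\qquad\boldsymbol\zeta_\alpha^q=\mathbf V^T[\mathbf x_\alpha(q)]\quad(q>q_0).$$

Put $\mathbf z_\alpha^q=\mathbf V\boldsymbol\zeta_\alpha^q$ and $\mathbf u_\alpha^q=\mathbf z_\alpha^q-\mathbf z_\alpha^{q+1}$.

Since $\|\mathbf x-[\mathbf x]\|_2^2\le\|\mathbf x\|_1$, we have $\mathbb E\sum_\alpha\|\boldsymbol\zeta_\alpha^q-\mathbf c_\alpha(q)\|_2^2\le L2^{-q}\epsilon^2m\le\epsilon^2m$ for $q>q_0$. Thus, for all $q\ge q_0$,

$$\mathbb E\sum_\alpha\|\boldsymbol\zeta_\alpha^q-\boldsymbol\zeta_\alpha^{q+1}\|_2^2\le Cq\epsilon^2m,\qquad\mathbb E\sum_\alpha\|\mathbf u_\alpha^q\|_2^2\le CqLm.\tag{10}$$

Suppose that $|z_{\alpha i}^q|>4^{-q}/2$. Then either $|t_{\alpha i}|>4^{-q}/8$, or the $i$-th entry of $\mathbf z_\alpha^q-\mathbf V\mathbf c_\alpha(-2q-3)$ exceeds $4^{-q}/4$ in magnitude. By (9) and Lemma A.1,

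$$\mathbb E\,\#\{(\alpha,i):|z_{\alpha i}^q|>4^{-q}/2\}\le CqL16^qm.\tag{11}$$

### A.3. Hashing the atoms

The *type* of an atom consists of $a_\alpha$ and of $\tau_\alpha$ rounded to a multiple of $1/L$. There are at most $4L(16L+1)$ possible types. Give each atom an independent infinite string of uniform bits.

A *bucket at level $q$* is specified by a type and the first $126q$ bits. Each type has $G_q=2^{126q}$ buckets at this level, and the buckets of successive levels are nested. For a bucket $g$ at level $q$ and vectors $\mathbf r_\alpha$, define the centered sum

$$\Sigma_g(\mathbf r)=\sum_{\alpha\in g}\mathbf r_\alpha-\frac1{G_q}\sum_{\alpha\text{ of the type of }g}\mathbf r_\alpha .$$

Let $T_q(x)=\mathrm{sign}(x)(|x|-4^{-q})_+$, applied coordinatewise. Starting from zero at large $q$ and descending to $q_0$, define

$$\mathbf y_\alpha^q=T_q(\mathbf u_\alpha^q+\mathbf y_\alpha^{q+1}),\qquad\mathbf Y_g=T_q\Big(\Sigma_g(\mathbf u^q)+\sum_{g'\text{ child of }g}\mathbf Y_{g'}\Big).\tag{12}$$

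The first recursion follows a single atom. The second sees only bucket sums.

By induction, $\|\mathbf y_\alpha^q-\mathbf z_\alpha^q\|_\infty\le\frac434^{-q}$. Applying this at level $q+1$ shows that

$$y_{\alpha i}^q\ne0\quad\Longrightarrow\quad|z_{\alpha i}^q|>4^{-q}/2.\tag{13}$$

Let $\mathcal G$ be the set of buckets at level $q_0$. For $g\in\mathcal G$, write $(a_g,\tau_g)$ for its type, and put $\Phi_{ig}=\sum_{\alpha\in g}\chi_{\tau_\alpha}(t_{\alpha i})$.

**Lemma A.2.** *For a uniformly random $i\in[m]$, with probability at least $1-2^{2-q_0}$,*

$$\max_{g\in\mathcal G}|\chi_{\tau_g}(Y_{gi})-\Phi_{ig}|\le C/L .$$

*Proof.* We suppress the index $i$. Fix $q\ge q_0$, so that $L\le2^{q/6}$. By (10), (11), (13) and Markov's inequality, with probability at least $1-2^{-q}$,

$$\sum_\alpha(u_\alpha^q)^2\le2^{6q},\qquad\#\{\alpha:y_\alpha^{q+1}\ne0\}\le2^{6q}.$$

Condition on an index and a sample satisfying these bounds. Call $\alpha$ *heavy* if $y_\alpha^{q+1}\ne0$ or $|u_\alpha^q|>2^{-28q}$, and *light* otherwise. Light atoms have $y_\alpha^q=0$. There are at most $2^{62q+1}$ heavy atoms. They fall into distinct buckets at level $q$, except with probability $C4^{-q}$.

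Let $\nu_g$ be the contribution of the light atoms to $\Sigma_g(u^q)$. It is a sum of independent centered variables, so

$$\sum_g\mathbb E\nu_g^4\le\sum_{\alpha\text{ light}}(u_\alpha^q)^4+\frac3{G_q}\Big(\sum_\alpha(u_\alpha^q)^2\Big)^2\le C2^{-50q}.$$

Hence all $|\nu_g|\le2^{-12q-1}$, except with probability $C4^{-q}$. By Cauchy–Schwarz, the heavy atoms contribute at most $2^{34q+1}/G_q$ to any centering term.

We conclude that, with probability at least $1-2^{1-q}$, every bucket at level $q$ contains at most one heavy atom and satisfies

$$\Big|\Sigma_g(u^q)-\sum_{\alpha\in g\text{ heavy}}u_\alpha^q\Big|\le2^{-12q}.$$

Suppose that all these events hold at every level. Let $D_q=\sum_g|Y_g-\sum_{\alpha\in g}y_\alpha^q|$, summed over the buckets at level $q$. In (12), replace the sum over the children of $g$ by $\sum_{\alpha\in g}y_\alpha^{q+1}$. Since $T_q$ is $1$-Lipschitz, this changes the outputs by at most $D_{q+1}$ in total.

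After this replacement, each bucket has error at most $2^{-12q}$. The error is zero unless the bucket contains an atom with $y_\alpha^{q+1}\ne0$ or $|u_\alpha^q|>4^{-q}/2$. There are at most $5\cdot2^{10q}$ such atoms. Therefore $D_q\le D_{q+1}+5\cdot4^{-q}$, and $D_{q_0}\le7\cdot4^{-q_0}$.

Finally, $|y_\alpha^{q_0}-t_\alpha|\le3\cdot4^{-q_0}$. Atoms with $y_\alpha^{q_0}=0$ are thus inactive, and each $g\in\mathcal G$ contains at most one other atom. The Lipschitz bounds for $\chi$ finish the proof. □

### A.4. A class of small entropy

**The class.** Define the *code* to be the sequence of integer arrays $\big(\sum_{\alpha\in g}[\mathbf x_\alpha(q)]\big)_{g\text{ at level }q}$, for $q>q_0$. The code determines every $\Sigma_g(\mathbf u^q)$ with $q>q_0$, and hence every $\mathbf Y_g$ at those levels.

Call a code *short* if its array at each level $q$ has $\ell_1$ norm at most $2^{-q/2}m$. By Lemma A.1, our code is short except with probability $C2^{-q_0/2}$.

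The number of points of $\mathbb Z^N$ with $\ell_1$ norm at most $b>0$ is at most $(e(2N+b)/b)^b$. The array at level $q$ has at most $2^{127q}m$ entries. The logarithm of the number of short codes is therefore at most

$$\sum_{q>q_0}Cq2^{-q/2}m\le Cm/L^2.\tag{14}$$

For $g\in\mathcal G$, put $\mathbf U_g=\Sigma_g(\boldsymbol\zeta^{q_0}-\boldsymbol\zeta^{q_0+1})\in\mathbb R^d$, so that $\Sigma_g(\mathbf u^{q_0})=\mathbf V\mathbf U_g$. Independence of the hashes and (10) give

$$\mathbb E\|\mathbf U\|_F^2\le Cp\epsilon^2m.\tag{15}$$

For a nonnegative vector $\mathbf r$, let $\mathrm{trim}(\mathbf r)$ be obtained by subtracting its $(p+1)$-st largest entry from every entry and taking positive parts. The result has at most $p$ nonzero entries. It equals $\mathbf r$ if $\mathbf r$ is $p$-sparse, and

$$\|\mathrm{trim}(\mathbf r)-\mathrm{trim}(\mathbf r')\|_1\le4p\|\mathbf r-\mathbf r'\|_\infty .$$

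Any short code and any $\mathbf U\in\mathbb R^{d\times\mathcal G}$ determine, through (12), a matrix $\widehat\Phi$ with rows

$$\widehat\Phi_i=\mathrm{trim}\big((\chi_{\tau_g}(Y_{gi}))_{g\in\mathcal G}\big).$$

This class of matrices does not depend on the mixture. It contains zero, which arises from the zero code and $\mathbf U=\mathbf 0$.

**Approximation.** Use the sampled code and $\mathbf U$ when the code is short, and take $\widehat\Phi=0$ otherwise. Suppose that the code is short, that $n_i\le p$, and that the conclusion of Lemma A.2 holds at $i$. Then $\|\widehat\Phi_i-\Phi_i\|_1\le Cp/L$. In all cases, this distance is at most $16p+16n_i$. By (8) and the failure probabilities above,

$$\mathbb E\sum_i\|\widehat\Phi_i-\Phi_i\|_1\le Cpm/L.\tag{16}$$

**The supremum over the class.** Let $f_i=\sum_gX_{ia_g}\widehat\Phi_{ig}$. Let $S_R(\mathbf X)\ge0$ be the supremum of $\sum_if_i$ over short codes and over $\|\mathbf U\|_F\le R$.

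For a fixed member of the class, the $f_i$ are independent and centered, with $|f_i|\le16p$. For fixed $\mathbf X$ and a fixed code, the map $\mathbf U\mapsto(f_i)_i\in\ell_2^m$ is $Cp$-Lipschitz with respect to the seminorm

$$\|\mathbf U\|_*=\Big(\sum_i\max_g(\mathbf v_i^T\mathbf U_g)^2\Big)^{1/2}.$$

For standard Gaussian $\mathbf U$, assumption (5) gives $\mathbb E\|\mathbf U\|_*^2\le C\|\mathbf V\|_F^2\log|\mathcal G|\le Cpm$. By (14) and dual Sudakov, the set of vectors $(f_i)_i$ satisfies

$$\log\mathcal N(u)\le Cm/L^2+Cp^3R^2m/u^2 .$$

Symmetrize, and apply Dudley's inequality with $u_0=p\sqrt m/L$ and $D=16p\sqrt m$. This yields

$$\mathbb E_{\mathbf X}S_R\le Cpm/L+Cp^{5/2}R\sqrt m.\tag{17}$$

**Proof of Proposition 4.2.** Set $R_j=2^j\epsilon\sqrt{pm}$. By (15), $\Pr[\|\mathbf U\|_F>R_j]\le C4^{-j}$. Together with (7) and (16), this shows that, for every $\mathbf X$,

$$\text{value}\le Cpm/L+C\sum_{j\ge0}4^{-j}S_{R_j}(\mathbf X).$$

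The right side does not depend on the mixture, so it bounds $Z_\epsilon(\mathbf X)$. By (17) and $\epsilon\ge1/L$, its expectation is at most $Cp^3\epsilon m$. ∎

## B. The Square Root Is Necessary

**Lemma B.3.** *There are correlation matrices with arbitrarily large $\lambda_1$ such that $\mathsf{OPT}_n(\mathbf A^\sigma)\ge\lambda_1/2+\sqrt{\lambda_1}/102$ for every $\boldsymbol\sigma$.*

*Proof.* Index the features by $[r]\times[r]$. Let $\mathbf P$ be the orthogonal projection onto the vectors of the form $t_{ij}=x_i+y_j$. By symmetry, its diagonal entries equal $(2r-1)/r^2$. Take $\mathbf A=\lambda_1\mathbf P$ with $\lambda_1=r^2/(2r-1)\ge r/2$.

Put $F(\mathbf t)=\sum_{i,j}\sigma_{ij}t_{ij}|t_{ij}|$. For nonzero $\mathbf t$ in the range of $\mathbf P$, applying (2) to $\pm\mathbf t$ gives

$$\mathsf{OPT}_n(\mathbf A^\sigma)\ge\frac{\lambda_1}2\Big(1+\frac{|F(\mathbf t)|}{\|\mathbf t\|_2^2}\Big).$$

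By Khintchine's inequality, some sign vectors $\mathbf x,\mathbf y$ satisfy $\sum\sigma_{ij}x_iy_j\ge r^{3/2}/\sqrt2$. Splitting them by sign gives $\mathbf x,\mathbf y\in\{0,1\}^r$ with $|\sum\sigma_{ij}x_iy_j|\ge r^{3/2}/6$. For these vectors,

$$F\big((x_i+y_j)_{ij}\big)-F\big((x_i)_{ij}\big)-F\big((y_j)_{ij}\big)=2\sum\sigma_{ij}x_iy_j .$$

One of the three arguments thus has $|F(\mathbf t)|\ge r^{3/2}/9$, and each has $\|\mathbf t\|_2^2\le4r^2$. The excess over $\lambda_1/2$ is at least $\lambda_1/(72\sqrt r)\ge\sqrt{\lambda_1}/102$. □
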